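\documentclass[english,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Rcr}{R_{\mathrm{cr}}}
\newcommand{\RLP}{R_{\mathrm{LP}}}

\begin{document}
\title{The Error Probability Prefactor of Arbitrary Codes\\ Beyond the Critical Exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the subexponential behavior of the maximum-likelihood
error probability of individual codes at low rates. For every discrete
memoryless channel, a single-letter threshold is given such that any code
whose maximal-error exponent exceeds it by a fixed margin has an average
error probability within a constant factor of its pairwise union bound.
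The threshold cannot be lowered. If the channel has positive transition
probabilities, or is binary-input and output-symmetric, the ratio tends to
one exponentially fast. For the latter channels, this applies to optimal
codes at every rate below the critical rate, and shows that the minimum
error probability is the minimum union-Bhattacharyya bound times a factor
of order $n^{-1/2}$ in the regular case and of order one in the irregular
case. For the same channels, i.i.d.\ random coding is optimal up to an
exponentially small relative error on an explicit interval of rates below
the critical rate, whenever this interval is non-empty.
\end{abstract}

\section{Introduction}

Below the critical rate $\Rcr$, the classical achievability results for
discrete memoryless channels (DMCs) rest on the union bound over pairs of
codewords \cite[Ch.~5]{Gallager}. Gallager \cite{TightAverage} showed that
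this bound is tight for the average of a random ensemble. The refinements of
Altu\u{g} and Wagner \cite{RefinementRC} and of Scarlett, Martinez and
Guill\'en i F\`abregas \cite{Prefactor} show that the random-coding
prefactor at these rates is $O(n^{-1/2})$ for regular channels and $O(1)$
for irregular ones. The constants were found by Honda \cite{Honda}, and an
$O(n^{-1/2})$ prefactor for the expurgated exponent was obtained in
\cite{Expurg}.

Above the critical rate, converse bounds of the same order as the
random-coding bound are known for symmetric channels \cite{Symmetric}. To
our knowledge, none has been given at a rate strictly between zero and
$\Rcr$. One obstacle is that the exponent is unknown at low rates. Another
is that a well-designed code might beat its own union bound by making its
pairwise error events overlap.

The second obstacle has been studied on the exponential scale. For the
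binary symmetric channel (BSC), Litsyn \cite{Litsyn}, Cohen and Merhav
\cite{CohenMerhav}, Barg and McGregor \cite{BargMcGregor} and Burnashev
\cite{Burnashev} bounded the error probability from below in terms of the
distance distribution. The last two works thereby determined the
reliability function on an interval below $\Rcr$. Barg \cite{Barg}
identifies the range over which the union bound is exponentially tight as
the main question in this line of work. Bounds on weight distributions have
also been deduced from decoding performance on the erasure channel
\cite{HSS}.

In this paper, we remove the second obstacle at the level of the prefactor,
for maximum-likelihood (ML) decoding. On any DMC, the union bound is tight
to within an explicit constant for \emph{every} code whose maximal-error
exponent exceeds a threshold $E^{\dagger}$ by a fixed margin, and this
threshold is sharp. On channels with positive transition probabilities, and
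on binary-input output-symmetric (BISO) channels, the relative error of the
union bound is then exponentially small. For BISO channels, $E^{\dagger}$
is the exponent at the critical rate. The regular/irregular dichotomy of
\cite{Prefactor} therefore holds for optimal codes on these channels at
every rate below $\Rcr$, including the rates where the exponent is unknown.

The analysis applies Gallager's bounding expression to the code itself,
after deleting the most likely codeword for each output. If many codewords
contribute to this expression, then each coordinate behaves like one use of
Gallager's tilted channel. The subadditivity of entropy then forces the
error exponent to be small.

\subsection{Notation}

Logarithms are natural, bold symbols denote vectors, and $\by_{\sim i}$ is
$\by$ without its $i$-th entry. We write $d_H$ for Hamming distance,
$H_2$ for binary entropy, $\ind\{\cdot\}$ for the indicator function, and
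$D(V\|W|P)$ and $I(P,V)$ for conditional divergence and mutual information
\cite{CsiszarBook}. The symbols $c,c_1,c_2,\dots$ denote positive constants.
These constants, and those implied by $O(\cdot)$ and $\Theta(\cdot)$, depend
only on the channel and on the fixed parameter $\epsilon$ or $R$.

\section{Statement of Main Results}\label{sec:MAIN}

Let $W(y|x)$ be a DMC with finite alphabets $\mathcal{X}$ and $\mathcal{Y}$,
and let $w$ be its smallest non-zero transition probability. For a codebook
$(\bx^{(1)},\dots,\bx^{(M)})$ of block length $n$, we write
$W_m(\by)\triangleq W^n(\by|\bx^{(m)})$. The decoder is ML, with ties broken
uniformly at random. The error probability of message $m$ is $p_{e,m}$. The
average and the maximum of these values are $p_e$ and $p_{\max}$.

The pairwise error probability and the union bound are
\begin{equation}
\Pi(\bx,\bx')\triangleq\frac12\sum_{\by}\min\big\{W^n(\by|\bx),W^n(\by|\bx')\big\},
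\qquad
U\triangleq\frac1M\sum_{m\ne m'}\Pi(\bx^{(m)},\bx^{(m')}).
\end{equation}
For each $\by$, we list the messages in order of decreasing likelihood,
resolving ties by index. Let $G(m,\by)$ be the rank of $m$, and let
$W_{(k)}(\by)$ be the $k$-th largest likelihood (zero if $k>M$). Then
\begin{equation}
Mp_e=\sum_{\by}\sum_{k\ge2}W_{(k)}(\by),\qquad
MU=\sum_{\by}\sum_{k\ge2}(k-1)W_{(k)}(\by).\label{eq:Ranks}
\end{equation}
Thus, if $G$ denotes the rank of the transmitted message, we have
$p_e=\PP[G\ge2]$ and $U=\EE[G-1]$.

For an input distribution $Q$ and $\rho>0$, we set $s=\frac1{1+\rho}$ and
consider the tilted distribution
\begin{equation}
\nu_{Q,\rho}(x,y)\triangleq e^{E_0(Q,\rho)}Q(x)W(y|x)^s
\Big(\sum_{\overline{x}}Q(\overline{x})W(y|\overline{x})^s\Big)^{\rho},
\label{eq:Tilted}
\end{equation}
where the normalization defines Gallager's function $E_0$. Writing
$\nu_{Q,\rho}=P_{Q,\rho}\times V_{Q,\rho}$, we define
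\begin{equation}
E^{\dagger}(\rho)\triangleq\max_Q D(V_{Q,\rho}\|W|P_{Q,\rho}),
\qquad E^{\dagger}\triangleq E^{\dagger}(1).\label{eq:Edagger}
\end{equation}
The objective is jointly continuous in $(Q,\rho)$, so $E^{\dagger}(\rho)$ is
continuous. We call $E^{\dagger}$ the \emph{critical exponent}.

\begin{thm}\label{thm:Constant}
Fix any DMC.
\begin{enumerate}
\item For all $\rho>0$, $\epsilon>0$ and $n\ge1$, every code with
$p_{\max}\le\frac12e^{-n(E^{\dagger}(\rho)+\epsilon)}$ satisfies
\begin{equation}
\EE\big[(G-1)^{\rho}\big]\le
\Big(\frac{(1+\rho)|\mathcal{Y}|\log(1/w)}{\epsilon}\Big)^{1+\rho}p_e.
\label{eq:Moment}
\end{equation}
In particular, the case $\rho=1$ gives
$p_e\le U\le\big(2|\mathcal{Y}|\log(1/w)/\epsilon\big)^2p_e$.
\item For any $\epsilon\in(0,E^{\dagger})$ and all sufficiently large $n$,
there is a code with $0<p_{\max}\le e^{-n(E^{\dagger}-\epsilon)}$ and
$U\ge e^{cn}p_e$.
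\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Section \ref{sec:PROOF1}.
\end{IEEEproof}

The ratio $U/p_e$ need not tend to one on every DMC. For example, the three
constant words on a ternary erasure channel have $U=\frac32p_e$. We exclude
this behavior for two classes of channels.
\begin{itemize}
\item We say that $W$ is \emph{positive} if $|\mathcal{X}|\ge2$, all
transition probabilities are non-zero, and the rows of $W$ are distinct.
\item We say that $W$ is \emph{BISO} if $\mathcal{X}=\{0,1\}$,
$W(y|1)=W(\sigma(y)|0)$ for some involution $\sigma$ of $\mathcal{Y}$, and
$z\triangleq\sum_y\sqrt{W(y|0)W(y|1)}$ lies in $(0,1)$.
\end{itemize}
As in \cite{Prefactor}, a BISO channel is \emph{regular} if some $y$ has
$0<W(y|0)<W(y|1)$. Otherwise it is \emph{irregular}, and is equivalent to a
binary erasure channel (BEC). For both classes, we define the union-Chernoff
bound
\begin{equation}
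B\triangleq\frac1M\sum_{m\ne m'}Z_{mm'},\qquad
Z_{mm'}\triangleq\min_{\lambda\in[0,1]}
\sum_{\by:\,W_m(\by)W_{m'}(\by)>0}W_m(\by)^{1-\lambda}W_{m'}(\by)^{\lambda}.
\label{eq:Chernoff}
\end{equation}
For BISO channels, $Z_{mm'}=z^{d_H(\bx^{(m)},\bx^{(m')})}$, so $B$ is the
union-Bhattacharyya bound.

\begin{thm}\label{thm:Exact}
Let $W$ be positive or BISO, and fix $\epsilon>0$. For sufficiently large
$n$, every code with $p_{\max}\le e^{-n(E^{\dagger}+\epsilon)}$ satisfies
\begin{equation}
(1-e^{-cn})\,U\le p_e\le U.\label{eq:Exact}
\end{equation}
If $W$ is positive or regular BISO, every such code also satisfies
$p_e=\Theta(n^{-1/2})B$.
\end{thm}
\begin{IEEEproof}
See Section \ref{sec:PROOF2}.
\end{IEEEproof}

We next consider optimal codes. Let $p_e^*(n,M)$, $U^*(n,M)$ and $B^*(n,M)$
be the minima of $p_e$, $U$ and $B$ over all codebooks with $M$ codewords.
Let $R_0\triangleq\max_QE_0(Q,1)$ be the cutoff rate, and set
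$R^{\dagger}\triangleq R_0-E^{\dagger}$.

\begin{thm}\label{thm:Optimal}
Suppose that $R_0>0$, and that $R_0$ is achieved by an input distribution
with full support. Then $R^{\dagger}>0$. For any $R<R^{\dagger}$, uniformly
in $2\le M\le e^{nR}$, we have $p_e^*(n,M)=\Theta\big(U^*(n,M)\big)$. If in
addition $W$ is positive or BISO, then
\begin{equation}
p_e^*(n,M)=\big(1-O(e^{-cn})\big)U^*(n,M).\label{eq:OptExact}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Section \ref{sec:PROOF3}.
\end{IEEEproof}

The support condition holds for all binary-input channels and all symmetric
channels. For BISO channels, let $\Rcr$ be the critical rate and
$\overline{p}_e(n,M)$ the i.i.d.\ random-coding error probability, both under
the uniform input. We define
\begin{equation}
\RLP\triangleq H_2(\kappa),\qquad
\kappa\triangleq\frac12-\frac{\sqrt z}{1+z}.
\end{equation}
This is the first linear programming bound \cite{MRRW} at relative distance
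$z/(1+z)$.

\begin{thm}\label{thm:BISO}
Let $W$ be BISO.
\begin{enumerate}
\item We have $R^{\dagger}=\Rcr$. Hence (\ref{eq:OptExact}) holds at every
rate $R<\Rcr$.
\item For any $R<\Rcr$, uniformly in $2\le M\le e^{nR}$,
\begin{equation}
\frac{p_e^*(n,M)}{B^*(n,M)}=
\begin{cases}
\Theta(n^{-1/2}) & W\text{ regular}\\
\frac12-O(e^{-cn}) & W\text{ irregular.}
\end{cases}\label{eq:Dichotomy}
\end{equation}
\item If $\RLP<R<\Rcr$ and $M=\lceil e^{nR}\rceil$, then
\begin{equation}
p_e^*(n,M)=\big(1-O(e^{-cn})\big)\overline{p}_e(n,M).\label{eq:RandomOpt}
\end{equation}
Both sides are $\Theta(n^{-1/2})e^{-n(R_0-R)}$ in the regular case, and
$\big(\frac12+o(1)\big)e^{-n(R_0-R)}$ in the irregular case.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
See Section \ref{sec:PROOF3}.
\end{IEEEproof}

The quantity $B^*$ depends on the channel only through $z$. Thus, for a BSC
and a BEC with the same value of $z$, the minimum error probabilities differ
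by a factor $\Theta(\sqrt n)$ at every rate below both critical rates. The
last part of the theorem shows that, on $(\RLP,\Rcr)$, no code improves on
the random-coding prefactor of \cite{Prefactor}, on the constant of
\cite{Honda}, or on any polynomially small correction to them.

For the BEC, this interval is never empty, since
$\Rcr=\frac{1-z}{1+z}\log2=2\sqrt{\kappa(1-\kappa)}\log 2>H_2(\kappa)$. For
the BSC with crossover probability $0.11$, it is approximately
$(0.103,0.173)$ bits. It is empty for BSCs with a very small crossover
probability.

We do not treat mismatched decoding, or the rate $\Rcr$ itself, and we do not
evaluate $B^*$ below $\RLP$. For channels that are not BISO, we do not claim
that $R^{\dagger}$ equals the critical rate.

\section{Proof of Theorem \ref{thm:Constant}}\label{sec:PROOF1}

\subsection{Proof of the First Part}

Let $s=\frac1{1+\rho}$, let $\hat m(\by)$ be the message of rank one, and
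define
\begin{equation}
S(\by)\triangleq\sum_{m\ne\hat m(\by)}W_m(\by)^s,\qquad
\Gamma\triangleq\sum_{\by}S(\by)^{1+\rho}.
\end{equation}
As in Ar{\i}kan's guessing bound \cite{Arikan}, we have
$S\ge(k-1)W_{(k)}^s$ for every $k\ge2$. Hence
\begin{equation}
\Gamma=\sum_{\by}\sum_{k\ge2}W_{(k)}(\by)^sS(\by)^{\rho}
\ge\sum_{\by}\sum_{k\ge2}(k-1)^{\rho}W_{(k)}(\by)
=M\,\EE\big[(G-1)^{\rho}\big].\label{eq:Arikan}
\end{equation}
It suffices to bound $\Gamma$ from above, and we may assume that $\Gamma>0$.
Let $(\mathsf m,\boldsymbol Y)$ have the distribution
\begin{equation}
\nu(m,\by)\triangleq\frac1{\Gamma}\ind\{m\ne\hat m(\by)\}W_m(\by)^sS(\by)^{\rho}.
\end{equation}
For any distribution $\mu$ supported on $\{(m,\by):W_m(\by)>0\}$, we define
\begin{equation}
D_i(\mu)\triangleq-H_{\mu}(Y_i\,|\,\mathsf m,\boldsymbol Y_{\sim i})
-\EE_{\mu}\big[\log W(Y_i|x_i^{(\mathsf m)})\big].
\end{equation}
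This is at most $\log(1/w)$. It is convex in $\mu$, since conditional entropy
is concave. We will bound $\sum_iD_i(\nu)$ from both sides.

For the lower bound, observe that $\nu(\cdot|m)$ is supported on
$\{\by:\hat m(\by)\ne m\}$. On this set, the decoder outputs $m$ with
probability at most $\frac12$, so the set has $W_m$-probability at most
$2p_{\max}$. Consequently,
$D(\nu(\cdot|m)\|W_m)\ge n(E^{\dagger}(\rho)+\epsilon)$ whenever $\nu(m)>0$.
The chain rule gives
$\sum_iH(Y_i|\mathsf m,\boldsymbol Y_{\sim i})\le H(\boldsymbol Y|\mathsf m)$,
which is the usual tensorization of entropy \cite[Ch.~4]{BLM}. Therefore,
\begin{equation}
\sum_{i=1}^nD_i(\nu)\ge\sum_m\nu(m)D\big(\nu(\cdot|m)\|W_m\big)
\ge n\big(E^{\dagger}(\rho)+\epsilon\big).\label{eq:Lower}
\end{equation}

For the upper bound, we fix $i$ and write $\by=(\bu,y)$, where
$\bu=\by_{\sim i}$ and $y=y_i$. The set
\begin{equation}
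\mathcal{T}(\bu)\triangleq\{\hat m(\bu,y):y\in\mathcal{Y}\}
\end{equation}
has at most $|\mathcal{Y}|$ elements. Deleting all of these messages, we
define
\begin{equation}
\tilde S(\by)\triangleq\sum_{m\notin\mathcal{T}(\bu)}W_m(\by)^s,\qquad
\tilde\nu(m,\by)\triangleq\frac1{\Gamma}\ind\{m\notin\mathcal{T}(\bu)\}
W_m(\by)^s\tilde S(\by)^{\rho}.
\end{equation}
Then $\tilde\nu\le\nu$ pointwise, and
$0\le S-\tilde S\le|\mathcal{Y}|W_{(2)}^s$. Writing the total mass of
$\tilde\nu$ as $1-\theta_i$, we obtain
\begin{align}
\theta_i&=\frac1{\Gamma}\sum_{\by}\big(S(\by)^{1+\rho}-\tilde S(\by)^{1+\rho}\big)\\
&\le\frac{(1+\rho)|\mathcal{Y}|}{\Gamma}\sum_{\by}S(\by)^{\rho}W_{(2)}(\by)^s
\label{eq:Step1}\\
&\le(1+\rho)|\mathcal{Y}|\Big(\frac{Mp_e}{\Gamma}\Big)^s,\label{eq:Step2}
\end{align}
where (\ref{eq:Step1}) follows from the convexity of $t\mapsto t^{1+\rho}$,
and (\ref{eq:Step2}) follows from H\"older's inequality and
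$\sum_{\by}W_{(2)}(\by)\le Mp_e$.

Suppose that $\theta_i<1$, and let $\overline\nu=\tilde\nu/(1-\theta_i)$. For
each $\bu$ of positive probability under $\overline\nu$, define the input
distribution
\begin{equation}
Q_{\bu}(x)\propto\sum_{m\notin\mathcal{T}(\bu):\,x_i^{(m)}=x}\;
\prod_{j\ne i}W(u_j|x_j^{(m)})^s.
\end{equation}
Since $\mathcal{T}(\bu)$ does not depend on $y$, a comparison with
(\ref{eq:Tilted}) shows that, under $\overline\nu$ and given $\bu$, the pair
$(x_i^{(\mathsf m)},Y_i)$ has exactly the distribution $\nu_{Q_{\bu},\rho}$.
Moreover, $Y_i$ depends on $\mathsf m$ only through $x_i^{(\mathsf m)}$.
Hence $D_i(\overline\nu)$ is an average of values of the objective in
(\ref{eq:Edagger}), and is at most $E^{\dagger}(\rho)$.

The distribution $\nu$ is a mixture of $\overline\nu$, with weight
$1-\theta_i$, and another distribution. Convexity thus gives
\begin{equation}
D_i(\nu)\le E^{\dagger}(\rho)+\theta_i\log(1/w),\label{eq:Upper}
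\end{equation}
and this also holds trivially when $\theta_i=1$. Combining (\ref{eq:Lower}),
(\ref{eq:Step2}) and (\ref{eq:Upper}) yields
\begin{equation}
\epsilon\le(1+\rho)|\mathcal{Y}|\log(1/w)\Big(\frac{Mp_e}{\Gamma}\Big)^s.
\end{equation}
Together with (\ref{eq:Arikan}), this proves (\ref{eq:Moment}).

\subsection{Proof of the Second Part}

Let $Q$ achieve $E^{\dagger}$, write $\nu_{Q,1}=P\times V$, and set
$I=I(P,V)$. From (\ref{eq:Tilted}), $V(y|x)$ is proportional in $y$ to
$\sqrt{W(y|x)\,PV(y)}$, where $PV$ is the output distribution. For any $V'$
with $D(V'\|W|P)<\infty$, it follows that
\begin{align}
D(V'\|W|P)+I(P,V')&=E^{\dagger}+I+2D(V'\|V|P)-D(PV'\|PV)\\
&\ge E^{\dagger}+I+D(V'\|V|P),\label{eq:Unique}
\end{align}
where (\ref{eq:Unique}) is the data processing inequality. We choose
$R=I+\frac{\epsilon}2$ and consider the constant-composition exponent
\begin{equation}
E_{\mathrm{cc}}\triangleq\min_{V'}\Big\{D(V'\|W|P)+\max\{0,I(P,V')-R\}\Big\}.
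\end{equation}
The objective equals $E^{\dagger}$ at $V'=V$. By (\ref{eq:Unique}), it
exceeds $E^{\dagger}-\frac{\epsilon}2$ whenever $P\times V'\ne P\times V$.
The minimum is attained, so $E_{\mathrm{cc}}>E^{\dagger}-\frac{\epsilon}2$.

Take joint types $P_n\times V_n\to P\times V$ supported within the support of
$P\times V$. By \cite[Thm.~10.2]{CsiszarBook}, there are codes of composition
$P_n$ with $M=e^{nR+o(n)}$ and $p_e\le e^{-nE_{\mathrm{cc}}+o(n)}$. After
deleting the worse half of the codewords, the same bound holds for
$p_{\max}$.

Let $N(\by)$ be the number of codewords whose joint type with $\by$ is
$P_n\times V_n$. The average of $N$ over the output type class is
$\overline N=e^{n(R-I)+o(n)}$, which tends to infinity. By the
Cauchy--Schwarz inequality,
$\sum_{\by}N(N-1)\ge(\overline N-1)\sum_{\by}N$. All of the counted codewords
have a common likelihood $\ell$, and
$\frac{\ell}M\sum_{\by}N=e^{-nE^{\dagger}+o(n)}$. Therefore,
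\begin{equation}
U\ge\frac{\ell}{2M}\sum_{\by}N(\by)\big(N(\by)-1\big)
\ge e^{-n(E^{\dagger}-\epsilon/2)+o(n)}.
\end{equation}
This exceeds $p_e$ by an exponential factor, which concludes the proof.

\section{Proof of Theorem \ref{thm:Exact}}\label{sec:PROOF2}

Throughout this section, $W$ is positive or BISO, the code satisfies the
assumption of the theorem, and $n$ is large. By continuity, we can fix
$\eta>0$ with $E^{\dagger}(1+\eta)\le E^{\dagger}+\frac{\epsilon}2$. Theorem
\ref{thm:Constant} with $\rho=1+\eta$ then gives a constant $K$ such that,
for every integer $L\ge1$,
\begin{equation}
\sum_{\by}\sum_{k>L}(k-1)W_{(k)}(\by)\le KL^{-\eta}Mp_e.\label{eq:Tail}
\end{equation}
It remains to control the small ranks $k\ge3$. We give preliminary results in
Section \ref{sub:PRELIM}, bound the contribution of rank three in Section
\ref{sub:THIRD}, and complete the proof in Section \ref{sub:COMPLETE}.

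\subsection{Preliminary Results}\label{sub:PRELIM}

In both classes of channels, some output is reachable from every input. Two
codewords at distance $d$ therefore satisfy
$w^d\le\sum_{\by}\min\{W_m,W_{m'}\}\le p_{e,m}+p_{e,m'}\le2e^{-n\epsilon}$.
It follows that there is a constant $\delta>0$ such that
\begin{equation}
d_H(\bx^{(m)},\bx^{(m')})\ge\delta n\quad\text{for all }m\ne m'.
\label{eq:MinDist}
\end{equation}

Let $\lambda_{mm'}$ achieve the minimum in (\ref{eq:Chernoff}), with
$\lambda_{mm'}=\frac12$ in the BISO case. We define
\begin{equation}
T_{mm'}(\by)\triangleq
\frac{W_m(\by)^{1-\lambda_{mm'}}W_{m'}(\by)^{\lambda_{mm'}}}{Z_{mm'}},\qquad
\Lambda_{mm'}(\by)\triangleq\log\frac{W_{m'}(\by)}{W_m(\by)}.
\end{equation}
The distribution $T_{mm'}$ is a product of factors $T_{mm',i}$, whose
non-zero probabilities are at least $w$. On its support,
\begin{equation}
\min\{W_m,W_{m'}\}\le Z_{mm'}T_{mm'}\le e^{|\Lambda_{mm'}|}\min\{W_m,W_{m'}\}.
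\label{eq:Sandwich}
\end{equation}
The following lemma is standard, and holds for any two words.

\begin{lem}\label{lem:Pair}
There is a $\lambda_0>0$ depending only on $W$ such that the following holds
for any two words at distance $d\ge1$. We have
$\lambda_{mm'}\in[\lambda_0,1-\lambda_0]$, and $\Lambda_{mm'}$ has mean zero
under $T_{mm'}$. Their pairwise error probability is $\Theta(Z_{mm'}/\sqrt d)$
if $W$ is positive or regular BISO, and is $Z_{mm'}/2$ if $W$ is irregular
BISO.
\end{lem}
\begin{IEEEproof}
In the BISO case, the first two claims follow from symmetry. In the positive
case, the tilted mean of the log-likelihood ratio of two distinct inputs is
increasing in $\lambda$, negative at $0$ and positive at $1$. It is thus
negative at some $\lambda_0$ and positive at $1-\lambda_0$, simultaneously
for all pairs of inputs. The minimizer is the zero of a sum of such means.

Omitting the subscripts, we have
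$2\Pi=Z\,\EE_T[\min\{e^{-\lambda\Lambda},e^{(1-\lambda)\Lambda}\}]$. In the
irregular case, $\Lambda=0$ under $T$. Otherwise, $\Lambda$ is a sum of $d$
independent bounded terms with variances bounded away from zero. The
Berry--Esseen theorem shows that every unit interval has probability
$O(d^{-1/2})$, and that $[-A,A]$ has probability at least $cd^{-1/2}$ for a
sufficiently large constant $A$. These two facts give the upper and lower
bounds respectively.
\end{IEEEproof}

From Lemma \ref{lem:Pair} and (\ref{eq:Tail}) with $L=1$, we obtain
\begin{equation}
\sum_{m\ne m'}Z_{mm'}=O(\sqrt n)MU=O(\sqrt n)Mp_e.\label{eq:SumZ}
\end{equation}
The next lemma states that two different competitors of a codeword call for
different noise statistics. This is the property that fails for the ternary
erasure channel.

\begin{lem}\label{lem:Sep}
For distinct messages $m,m',m''$, let
$\gamma_i\triangleq1-\sum_y\sqrt{T_{mm',i}(y)T_{mm'',i}(y)}$. Under
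(\ref{eq:MinDist}), we have $\sum_i\gamma_i\ge c_1n$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:Sep}.
\end{IEEEproof}

\subsection{The Third Most Likely Codeword}\label{sub:THIRD}

We will show that
\begin{equation}
\sum_{\by}W_{(3)}(\by)\le e^{-c_2n}Mp_e.\label{eq:Third}
\end{equation}
The idea is to replace a fraction $\theta$ of the output symbols by noise.
This changes probabilities by a factor $e^{O(\theta^2n)}$, so (\ref{eq:Tail})
still places the relevant codewords in a list of size $e^{O(\theta^2n)}$. The
list does not depend on the replaced symbols, and summing over these symbols
gains a factor $e^{-c\theta n}$ by Lemma \ref{lem:Sep}.

We first construct noise that does not bias the log-likelihood ratio. Let $r$
be the uniform distribution on the outputs reachable from every input, and
define
\begin{equation}
\xi(m)\triangleq\sum_i\sum_yr(y)\log W(y|x_i^{(m)}),\qquad
r_{\alpha}(y|x)\triangleq(1-\alpha)r(y)+\alpha W(y|x).
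\end{equation}
We call an ordered pair $(m,m')$ of distinct messages \emph{admissible} if
$\xi(m)\le\xi(m')$. For such a pair, there is an $\alpha_{mm'}\in[0,1]$ such
that $\Lambda_{mm'}$ has mean zero under
$\prod_ir_{\alpha_{mm'}}(\cdot|x_i^{(m)})$. In the BISO case, $\xi$ is
constant, and we take $\alpha_{mm'}=0$. In the positive case, the mean is
$(1-\alpha)(\xi(m')-\xi(m))-\alpha D(W_m\|W_{m'})$, which vanishes for a
unique $\alpha\in[0,1]$. The value $\alpha_{mm'}$ depends only on the joint
type of the two codewords. It thus lies in a set $\mathcal{A}$ with
$|\mathcal{A}|\le(n+1)^{|\mathcal{X}|^2}$.

Fix $\theta\in(0,1)$ and an integer $L$, both to be chosen later. Let
$J\subseteq\{1,\dots,n\}$ contain each index independently with probability
$\theta$. For each $m$ and each $\alpha\in\mathcal{A}$, we independently draw
a vector from $\prod_ir_{\alpha}(\cdot|x_i^{(m)})$. We let $\by^{m,\alpha}$
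equal this vector on $J$ and equal $\by$ elsewhere. The list
\begin{equation}
\mathcal{L}(m,\by)\triangleq\bigcup_{\alpha\in\mathcal{A}}
\big\{m':G(m',\by^{m,\alpha})\le L\big\}
\end{equation}
has at most $|\mathcal{A}|L$ elements, and depends on $\by$ only through
$\by_{J^c}$. We call a triple $(m,m',m'')$ of distinct messages
\emph{separated} if $\sum_{i\in J}\gamma_i\ge\frac12c_1\theta n$. By Lemma
\ref{lem:Sep} and the Chernoff bound, any fixed triple fails to be separated
with probability at most $e^{-c_1\theta n/8}$.

For each $\by$ with $W_{(3)}(\by)>0$, we label the top three messages as
$m,m',m''$ so that $(m,m')$ and $(m,m'')$ are admissible. This labeling does
not depend on the random choices above. By (\ref{eq:Sandwich}),
$W_{(3)}(\by)$ is at most each of $Z_{mm'}T_{mm'}(\by)$ and
$Z_{mm''}T_{mm''}(\by)$. We distinguish whether the triple is separated, and
whether $m'$ and $m''$ both belong to $\mathcal{L}(m,\by)$. Averaging over
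the random choices gives
\begin{equation}
\big(1-e^{-c_1\theta n/8}\big)\sum_{\by}W_{(3)}(\by)
\le\EE[\Sigma_1]+\EE[\Sigma_2],\label{eq:Split}
\end{equation}
where
\begin{align}
\Sigma_1&\triangleq\sum_{(m,m')\text{ admissible}}\;\sum_{\by}
Z_{mm'}T_{mm'}(\by)\,\ind\{m'\notin\mathcal{L}(m,\by)\},\\
\Sigma_2&\triangleq\sum_{(m,m',m'')\text{ separated}}\;\sum_{\by}
\sqrt{Z_{mm'}T_{mm'}(\by)Z_{mm''}T_{mm''}(\by)}\,
\ind\{m',m''\in\mathcal{L}(m,\by)\}.
\end{align}

To bound $\Sigma_2$, we first sum over $\by_J$. This produces the factor
$\prod_{i\in J}(1-\gamma_i)\le e^{-c_1\theta n/2}$. We bound the remaining
geometric mean by the arithmetic mean. In each of the two resulting terms,
one of $m'$ and $m''$ appears only in the indicator, and takes at most
$|\mathcal{A}|L$ values. Summing over $\by_{J^c}$ then gives
\begin{equation}
\Sigma_2\le e^{-c_1\theta n/2}|\mathcal{A}|L\sum_{m\ne m'}Z_{mm'}.
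\label{eq:Sigma2}
\end{equation}

To bound $\Sigma_1$, fix an admissible pair, and omit the subscripts $mm'$.
If $\boldsymbol Y\sim T$, then $\boldsymbol Y^{m,\alpha}$ has the
distribution
\begin{equation}
T'=\prod_i\big((1-\theta)T_i+\theta r_{\alpha}(\cdot|x_i^{(m)})\big),
\end{equation}
whose support equals that of $T$. The contribution of the pair to
$\EE[\Sigma_1]$ is at most $Z\,\PP_{T'}[G(m',\boldsymbol Y)>L]$. Under $T'$,
the sum $\Lambda$ has mean zero, and its terms are bounded by $\log(1/w)$ in
absolute value. In addition,
\begin{equation}
\EE_{T'}\Big[\frac{T'}{T}\Big]
=\prod_i\Big(1+\theta^2\chi^2\big(r_{\alpha}(\cdot|x_i^{(m)})\,\|\,T_i\big)\Big)
\le e^{n\theta^2/w}.
\end{equation}
By Hoeffding's and Markov's inequalities, we have $|\Lambda|\le\theta^2n$ and
$T'\le e^{(1+1/w)\theta^2n}T$ outside a set of $T'$-probability at most
\begin{equation}
\beta_n\triangleq2\exp\Big(-\frac{\theta^4n}{2\log^2(1/w)}\Big)+e^{-\theta^2n}.
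\end{equation}
Where both inequalities hold, (\ref{eq:Sandwich}) gives
$ZT'\le e^{c_3\theta^2n}\min\{W_m,W_{m'}\}$, with $c_3=2+1/w$. Furthermore,
for every $\by$,
\begin{equation}
\sum_{m\ne m'}\min\{W_m(\by),W_{m'}(\by)\}\ind\{G(m',\by)>L\}
\le2\sum_{k>L}(k-1)W_{(k)}(\by).
\end{equation}
Summing over the pairs and applying (\ref{eq:Tail}), we obtain
\begin{equation}
\EE[\Sigma_1]\le\beta_n\sum_{m\ne m'}Z_{mm'}
+2Ke^{c_3\theta^2n}L^{-\eta}Mp_e.\label{eq:Sigma1}
\end{equation}

We now set $L=\lceil e^{(c_3+1)\theta^2n/\eta}\rceil$, and fix $\theta$ small
enough that $(c_3+1)\theta/\eta\le c_1/4$. By (\ref{eq:SumZ}), the right-hand
sides of (\ref{eq:Sigma2}) and (\ref{eq:Sigma1}) are then exponentially small
multiples of $Mp_e$. Substituting them into (\ref{eq:Split}) proves
(\ref{eq:Third}).

\subsection{Completion of the Proof}\label{sub:COMPLETE}

For any integer $L\ge3$, it follows from (\ref{eq:Ranks}), (\ref{eq:Tail})
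and (\ref{eq:Third}) that
\begin{equation}
M(U-p_e)=\sum_{\by}\sum_{k\ge3}(k-2)W_{(k)}(\by)
\le\big(L^2e^{-c_2n}+KL^{-\eta}\big)Mp_e.
\end{equation}
Choosing $L=\lceil e^{c_2n/4}\rceil$ yields (\ref{eq:Exact}). The final claim
of the theorem follows from Lemma \ref{lem:Pair} and (\ref{eq:MinDist}).

\section{Proofs of Theorems \ref{thm:Optimal} and \ref{thm:BISO}}\label{sec:PROOF3}

\subsection{Preliminary Results}

Writing $\nu_{Q,1}=P\times V$, a direct calculation from (\ref{eq:Tilted})
gives
\begin{equation}
E_0(Q,1)=D(V\|W|P)+I(P,V)+2D(P\|Q).\label{eq:E0}
\end{equation}
For a BISO channel, the uniform distribution achieves
$R_0=\log\frac2{1+z}$. It yields $P=Q$ and
$I(P,V)=\frac{\partial}{\partial\rho}E_0(Q,\rho)|_{\rho=1}=\Rcr$.

\begin{lem}\label{lem:Uniform}
For a BISO channel, the uniform distribution achieves the maximum defining
$E^{\dagger}$.
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:Uniform}.
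\end{IEEEproof}

We call a function $f$ \emph{positive definite} if the matrix
$f(n-2d_H(\bx,\bx'))$, indexed by $\{0,1\}^n$, is positive semidefinite.
Products of such functions are positive definite. Let $\mathsf t$ be a sum of
$n$ independent uniform signs. The constant vector is an eigenvector of the
above matrix, so a positive definite $f$ satisfies
$\EE[f(\mathsf t)]\ge0$ and, for any binary codebook,
\begin{equation}
\sum_{m,m'}f\big(n-2d_H(\bx^{(m)},\bx^{(m')})\big)\ge M^2\,\EE[f(\mathsf t)].
\label{eq:Delsarte}
\end{equation}
The following lemma uses the interpolation method of Cohn and Kumar
\cite{CohnKumar}, which was applied to Hamming space by Cohn and Zhao
\cite{CohnZhao}. The additional point here is the exponentially small
relative error.

\begin{lem}\label{lem:Poly}
Let $z=e^{-2a}\in(0,1)$ and $F(t)=e^{at}$, and fix $R'>\RLP$. For
sufficiently large $n$, there is a positive definite polynomial $h$ such that
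$h\le F$ on $\mathbb{R}$ and
\begin{equation}
\EE\big[F(\mathsf t)-h(\mathsf t)\big]\le e^{-cn}\EE[F(\mathsf t)],\qquad
h(n)\le e^{nR'}\EE[F(\mathsf t)].
\end{equation}
\end{lem}
\begin{IEEEproof}
See Appendix \ref{app:Poly}.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm:Optimal}}

We first show that $R^{\dagger}>0$. This is clear if $E^{\dagger}=0$.
Otherwise, we apply (\ref{eq:E0}) to a distribution $Q$ achieving
$E^{\dagger}$, and obtain $R^{\dagger}\ge I(P,V)$. If $I(P,V)$ were zero, then
(\ref{eq:Tilted}) would force the rows of $W$ to coincide on the support of
$Q$. This would give $V=W$ there, and hence $E^{\dagger}=0$.

Now let $Q$ have full support and achieve $R_0$. The Karush--Kuhn--Tucker
conditions give
\begin{equation}
\sum_{\overline x}Q(\overline x)\sum_y\sqrt{W(y|x)W(y|\overline x)}=e^{-R_0}
\quad\text{for all }x.\label{eq:KKT}
\end{equation}
Take a codebook achieving $p_e^*(n,M)$, fix a message $m$, and define
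\begin{equation}
\Delta(\bx)\triangleq\sum_{\by}\min\Big\{W^n(\by|\bx),\max_{m'\ne m}W_{m'}(\by)\Big\}.
\end{equation}
Since $Mp_e=M-\sum_{\by}\max_{m'}W_{m'}(\by)$, the difference
$Mp_e-\Delta(\bx^{(m)})$ does not depend on $\bx^{(m)}$. Optimality thus
implies that $\bx^{(m)}$ minimizes $\Delta$. With
$\overline{\boldsymbol X}\sim Q^n$, we obtain
\begin{equation}
p_{e,m}\le\Delta(\bx^{(m)})\le\EE[\Delta(\overline{\boldsymbol X})]
\le\sum_{m'\ne m}\EE\Big[\sum_{\by}\sqrt{W^n(\by|\overline{\boldsymbol X})W_{m'}(\by)}\Big]
\le Me^{-nR_0},
\end{equation}
where the last step uses (\ref{eq:KKT}). Every optimal code therefore
satisfies $p_{\max}\le e^{-n(E^{\dagger}+\epsilon)}$ with
$\epsilon=R^{\dagger}-R$. Applying Theorems \ref{thm:Constant} and
\ref{thm:Exact} to this code gives the required lower bounds on $p_e^*$. The
upper bound $p_e^*\le U^*$ follows from (\ref{eq:Ranks}).

\subsection{Proof of Theorem \ref{thm:BISO}}

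The first part follows from Lemma \ref{lem:Uniform}, (\ref{eq:E0}) and
Theorem \ref{thm:Optimal}.

For the second part, the irregular case is immediate, since $U=B/2$ for every
code. In the regular case, Lemma \ref{lem:Pair} gives $U\ge cB/\sqrt n$ for
every code. Conversely, in a code achieving $B^*$, each codeword minimizes
$\sum_{m'\ne m}z^{d_H(\bx,\bx^{(m')})}$ over $\bx$. This sum is therefore at
most its average over $\bx$, which is less than $e^{-n(R_0-R)}$. The minimum
distance of the code is thus linear in $n$, and Lemma \ref{lem:Pair} gives
$U^*=O(B^*/\sqrt n)$. Combining these bounds with (\ref{eq:OptExact}) proves
(\ref{eq:Dichotomy}).

For the third part, consider two words at distance $d$, and set $t=n-2d$.
Their pairwise error probability is
\begin{equation}
\Pi=e^{-an}g(t)F(t),\qquad
g(t)\triangleq\tfrac12\EE\big[e^{-|\Lambda_1+\dots+\Lambda_d|/2}\big].
\end{equation}
Here the $\Lambda_j$ are independent copies of $\log\frac{W(Y|1)}{W(Y|0)}$,
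with $Y$ distributed as $\sqrt{W(y|0)W(y|1)}/z$. By symmetry, their
characteristic function $\varphi$ is real. If $\Omega$ is a Cauchy variable
with scale $\frac12$, then $g(t)=\frac12\EE[\varphi(\Omega)^d]$. For
$v\in[-1,1]$, the matrix $v^{d_H(\bx,\bx')}$ is a tensor power of a positive
semidefinite matrix. Hence $g$ is positive definite. By Lemma \ref{lem:Pair},
we also have $c/\sqrt n\le g\le\frac12$.

Choose $R'\in(\RLP,R)$, and let $h$ be given by Lemma \ref{lem:Poly}. For any
code with $M=\lceil e^{nR}\rceil$ codewords,
\begin{align}
e^{an}U&\ge M\,\EE[g(\mathsf t)h(\mathsf t)]-\tfrac12h(n)\label{eq:LP1}\\
&\ge M\,\EE[g(\mathsf t)F(\mathsf t)]
-\tfrac12\big(Me^{-cn}+e^{nR'}\big)\EE[F(\mathsf t)]\label{eq:LP2}\\
&\ge\big(1-O(e^{-c_4n})\big)M\,\EE[g(\mathsf t)F(\mathsf t)],\label{eq:LP3}
\end{align}
where (\ref{eq:LP1}) follows from $gF\ge gh$ and (\ref{eq:Delsarte}) after
removing the diagonal terms, (\ref{eq:LP2}) follows from Lemma \ref{lem:Poly}
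and $g\le\frac12$, and (\ref{eq:LP3}) follows from $g\ge c/\sqrt n$.

The quantity $\overline\Pi\triangleq e^{-an}\EE[g(\mathsf t)F(\mathsf t)]$ is
the pairwise error probability averaged over two independent uniform words.
Combining (\ref{eq:LP3}) with (\ref{eq:OptExact}) and the union bound, we
obtain
\begin{equation}
\big(1-O(e^{-cn})\big)M\overline\Pi\le p_e^*(n,M)
\le\overline p_e(n,M)\le M\overline\Pi,
\end{equation}
which proves (\ref{eq:RandomOpt}). Finally, $e^{nR_0}\overline\Pi$ is the mean
of $g(n-2d)$ when $d$ is binomial with parameters $n$ and $z/(1+z)$. By Lemma
\ref{lem:Pair}, this mean is $\Theta(n^{-1/2})$ in the regular case and
$\frac12$ in the irregular case.

\appendices

\section{Proof of Lemma \ref{lem:Sep}}\label{app:Sep}

In the BISO case, consider one of the at least $\delta n$ positions at which
$x_i^{(m')}\ne x_i^{(m'')}$. One of the two tilted distributions is then a
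row of $W$, and the other is $\sqrt{W(y|0)W(y|1)}/z$. The latter is invariant
under $\sigma$, whereas the rows are not, because $z<1$. Hence $\gamma_i$ is
bounded away from zero at these positions.

In the positive case, write $W_x=W(\cdot|x)$, and let $T^t_{xx'}$ be the
distribution proportional to $W_x^{1-t}W_{x'}^t$. Suppose that
$\frac1n\sum_i\gamma_i\to0$ along some sequence of triples satisfying
(\ref{eq:MinDist}). Passing to a subsequence, we may assume that the joint
type of the three codewords converges to the distribution of some
$(X,X',X'')$. We may also assume that $\lambda_{mm'}\to\lambda$ and
$\lambda_{mm''}\to\mu$, where $\lambda_0\le\mu\le\lambda\le1-\lambda_0$
without loss of generality. Then $T^{\lambda}_{XX'}=T^{\mu}_{XX''}$ almost
surely. Taking logarithms in this identity shows that
$W_{X'}=T^{\mu/\lambda}_{XX''}$ almost surely.

Define $\psi(t)\triangleq\EE[D(T^{\mu}_{XX''}\|T^t_{XX''})]$. Since
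$\PP[X\ne X'']\ge\delta$, this function is strictly convex, and it vanishes
at $t=\mu$. It is therefore strictly increasing on $[\mu,1]$. In the limit,
the zero-mean property of Lemma \ref{lem:Pair} gives $\psi(1)=\psi(0)$ for
the pair $(m,m'')$, and $\psi(\mu/\lambda)=\psi(0)$ for the pair $(m,m')$.
Since $\mu<\mu/\lambda\le1$, we conclude that $\mu=\lambda$. Hence
$W_{X'}=W_{X''}$ almost surely, which contradicts $\PP[X'\ne X'']\ge\delta$.

\section{Proof of Lemma \ref{lem:Uniform}}\label{app:Uniform}

A deterministic $Q$ gives the value zero, so we may set
$t=Q(0)/Q(1)\in(0,\infty)$ and $\tau=t+1/t\ge2$. Let
$A=\sqrt{W(Y|1)/W(Y|0)}$ with $Y\sim W(\cdot|0)$, so that $\EE[A]=z$. We
define
\begin{equation}
\phi(t)\triangleq\EE[(t+A)\log(t+A)]-(t+z)\log(t+z).
\end{equation}
Substituting into (\ref{eq:Tilted}) and using the symmetry of the channel, we
find that
\begin{equation}
D(V_{Q,1}\|W|P_{Q,1})=\frac{N(\tau)}{\tau+2z},\qquad
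N(\tau)\triangleq\phi(t)+\phi(1/t).\label{eq:Ratio}
\end{equation}
Taylor's formula gives $\phi(t)=\int_0^{\infty}\frac{k(u)}{t+u}\,du$, where
$k(u)\triangleq\EE[(A-u)^+]-(z-u)^+$. This function is non-negative by
Jensen's inequality, and has bounded support. Hence
\begin{equation}
N(\tau)=\int_0^{\infty}k(u)\frac{\tau+2u}{1+u^2+u\tau}\,du,\qquad
N'(\tau)=\int_0^{\infty}\frac{k(u)(1-u^2)}{(1+u^2+u\tau)^2}\,du
\le\int_0^{\infty}\frac{k(u)}{(1+u)^3}\,du
\end{equation}
for all $\tau\ge2$. It follows that
\begin{equation}
N'(\tau)-\frac{N(2)}{2+2z}\le\int_0^{\infty}\frac{k(u)}{1+u}
\Big(\frac1{(1+u)^2}-\frac1{1+z}\Big)du.\label{eq:Cheb}
\end{equation}
The bracket is negative for $u\ge z$. On $[0,z]$, it is decreasing and has
integral zero, while $\frac{k(u)}{1+u}=\EE\big[\frac{(u-A)^+}{1+u}\big]$ is
non-decreasing. By Chebyshev's integral inequality, the right-hand side of
(\ref{eq:Cheb}) is therefore non-positive. Integrating from $2$ to $\tau$
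gives $N(\tau)\le N(2)\frac{\tau+2z}{2+2z}$, so (\ref{eq:Ratio}) is maximized
at $\tau=2$.

\section{Proof of Lemma \ref{lem:Poly}}\label{app:Poly}

Choose $\Delta>0$ such that $\kappa+3\Delta<\frac12$ and
$H_2(\kappa+3\Delta)<R'$, and set $k=\lceil(\kappa+3\Delta)n\rceil$. Let
$p_0,\dots,p_n$ be the orthonormal polynomials of $\mathsf t$ with positive
leading coefficients. These are the normalized Krawtchouk polynomials. They
are positive definite, and satisfy $p_j(n)^2=\binom nj$ \cite{MRRW}.

Let $\boldsymbol A$ be their $k\times k$ Jacobi matrix, indexed by
$0,\dots,k-1$. It has zero diagonal and entries $\sqrt{j(n-j+1)}$ in
positions $(j-1,j)$ and $(j,j-1)$. Its eigenvalues $t_1<\dots<t_k$ are the
zeros of $p_k$, and lie in $(-n,n)$. We let $h$ be the polynomial of degree
at most $2k-1$ that matches $F$ and $F'$ at these points. Since $F^{(2k)}>0$,
the interpolation remainder formula gives $h\le F$.

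We first show that $h$ is positive definite. With
$\pi_j(t)\triangleq\prod_{l\le j}(t-t_l)$, Newton's formula reads
\begin{equation}
h=\sum_{j=0}^{k-1}\big(u_j\pi_j^2+v_j\pi_j\pi_{j+1}\big),\label{eq:Newton}
\end{equation}
where $u_j=F[t_1,t_1,\dots,t_j,t_j,t_{j+1}]$ is a divided difference, and
$v_j$ is its derivative with respect to the last node. The Hermite--Genocchi
formula writes $u_j$ as the integral of $F^{(2j)}$ over convex combinations
of the nodes. Hence $0\le v_j\le au_j$.

We use the following theorem of Micchelli and Willoughby \cite{MW}: if a
symmetric matrix with non-negative entries has eigenvalues
$t_1\le\dots\le t_k$, then $\pi_j$ evaluated at this matrix has non-negative
entries for every $j<k$. For $l<k$, the three-term recurrence shows that
column $0$ of $p_l(\boldsymbol A)$ is the $l$-th unit vector. Column $0$ of
$\pi_j(\boldsymbol A)$ therefore lists the coefficients of $\pi_j$ in the
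basis $\{p_l\}$, and these are non-negative. Moreover, $\pi_k$ is a positive
multiple of $p_k$. Every term of (\ref{eq:Newton}) is thus positive definite.

Next, we bound $h(n)$. Expanding in the basis $\{p_l\}$ and applying the
Cauchy--Schwarz inequality gives
$\pi_j(n)^2\le\EE[\pi_j(\mathsf t)^2]\sum_{l<k}\binom nl$ for $j<k$. We also
have $\pi_{j+1}(n)\le2n\pi_j(n)$ and
$\EE[\pi_j(\mathsf t)\pi_{j+1}(\mathsf t)]\ge0$. Therefore,
\begin{equation}
h(n)\le(1+2an)\sum_{j=0}^{k-1}u_j\pi_j(n)^2
\le(1+2an)e^{nH_2(\kappa+3\Delta)}\EE[h(\mathsf t)],
\end{equation}
which is at most $e^{nR'}\EE[F(\mathsf t)]$ for sufficiently large $n$.

Finally, we bound the mean of $F-h$. Gauss quadrature at $t_1,\dots,t_k$ is
exact for $h$, so $\EE[h(\mathsf t)]=(e^{a\boldsymbol A})_{00}$. The moment
$\EE[\mathsf t^{\ell}]$ counts the closed walks of length $\ell$ from the
origin of the $n$-cube. The entry $(\boldsymbol A^{\ell})_{00}$ counts those
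that stay at Hamming weight less than $k$, because $\boldsymbol A$ is the
adjacency operator of the ball of radius $k-1$ acting on radial functions.

Consider $n$ bits that start at zero and flip at the points of independent
unit-rate Poisson processes on $[0,a]$, each conditioned on an even number of
flips. By the preceding counts, $\EE[h(\mathsf t)]/\EE[F(\mathsf t)]$ is the
probability that the weight stays below $k$ throughout $[0,a]$. At time $u$,
a given bit equals one with probability
\begin{equation}
\frac{\sinh(u)\sinh(a-u)}{\cosh a}\le\frac{\cosh a-1}{2\cosh a}=\kappa.
\end{equation}
The conditioning event for each bit has probability at least $\frac12$. A bit
therefore equals one somewhere in a given interval of length $\Delta$ with
probability at most $\kappa+2\Delta$. By Hoeffding's inequality and a union
bound over $\lceil a/\Delta\rceil$ intervals, the weight reaches $k$ with
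probability at most $\lceil a/\Delta\rceil e^{-2\Delta^2n}$. This concludes
the proof.

\end{document}
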